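# Learning to Recommend Under Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform repeatedly assigns at most one item to each of $d_r$ users. Only some user-item pairs are admissible, each of the $d_c$ items has a lower and an upper quota, and every assigned pair returns a fresh rating with sub-Gaussian noise. The mean ratings form a bounded matrix of rank at most $r$. We give an algorithm whose regret over $T$ rounds is $\tilde O\big(r^{5/2}\sqrt{d_r(d_r+d_c)T}\big)$ for every set of admissible pairs and all quotas, including one-to-one matching. It needs no features, incoherence or bound on the condition number. For fixed rank the rate is optimal in the worst case, up to logarithmic factors. The algorithm is not computationally efficient. We also show that the data must be collected adaptively. For every $\gamma>0$ there are markets with $n$ users and $n$ items in which any design fixed in advance, run for $n^{1-\gamma}$ rounds, leads to an assignment that loses $n^{1-\gamma}$ on some rank-one matrix, even without noise. The main tool is a container lemma for the isolated large entries of low-rank matrices.

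**Keywords:** recommender systems, matching markets, matrix completion, non-uniform sampling, combinatorial bandits

## 1. Introduction

The data that a recommender system collects are far from uniform. Chen and Bayati (2021) study how to predict preferences from such data, and they bound the prediction error under the distribution that generated the sample. A platform, however, is judged on the pairs that it goes on to recommend. These may be a vanishing fraction of the pairs on which it was trained, so a small average error does not imply a good recommendation.

The difficulty is greatest when items are scarce. A job, a ride or a laboratory appointment can go to only a few users at a time, and not every user is eligible for it. The platform cannot learn about an item by showing it to everyone. Each experiment also displaces other users. Good assignments use only nearly optimal pairs, so the better the platform performs, the less uniform its data become.

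We ask whether low rank alone lets a platform learn from these data as it serves its users. For a market with $n$ users and $n$ items, ignoring the rank gives regret $\tilde O(n^{3/2}\sqrt T)$, which is vacuous until $T$ is about $n$. Exploring with random matchings and then committing uses the rank, but its regret grows as $T^{2/3}$. We prove that $\tilde O(n\sqrt T)$ is attainable at every fixed rank.

### 1.1. Our approach and contributions

**Square-root regret under arbitrary quotas.** Theorem 1 gives regret $\tilde O\big(r^{5/2}\sqrt{d_r(d_r+d_c)T}\big)$ for bounded rank-$r$ preferences. Every constraint is met in every round. In a square market, it also shows that $\tilde O(r^5/\epsilon^2)$ rounds suffice to estimate the values of all feasible assignments simultaneously, to within $\epsilon$ per user. The guarantee is statistical: the algorithm uses exhaustive search, and we do not claim that the power of $r$ is optimal.

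**Locating rare errors.** After a low-rank fit, large errors are rare, but the best assignment could consist entirely of them. We separate these errors into two kinds. Some occur in rows that also have errors in many of the other affected columns. Few users have such rows. The remaining errors lie mostly in a small set of pairs, called a *container*, taken from a short list fixed in advance. The list is short enough that the container can be learned from the few errors found by random sampling. We make this separation without querying any user or item heavily, which is what the quotas require.

**Fixed designs fail.** Theorem 3 shows that no sampling distribution chosen in advance can replace this adaptive search on all markets, whatever estimator is used.

### 1.2. Other related work

Prediction under non-uniform sampling is also studied by Foygel et al. (2011) and Klopp (2014). The closest work on our problem is by Tang, Chen and Xu (2026). They estimate a low-rank reward matrix from randomly drawn matchings, obtain entrywise bounds under a spikiness condition, and apply their estimators to online matching. General semi-bandit algorithms give $\sqrt T$ regret but pay for the number of admissible pairs (Kveton et al. 2015). Jagadeesan et al. (2021) reduce this cost in matching markets when types or features are known. We know of no earlier bound of order $n\sqrt T$, up to logarithms, for matching with general unknown low-rank rewards.

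Without quotas, Jain and Pal (2022) obtain $\sqrt T$ regret at rank one and $T^{2/3}$ regret at higher rank. For users who arrive one at a time, Lee et al. (2023) treat clustered users. Jedra et al. (2024) treat incoherent, well-conditioned matrices, lose a factor $(d_r+d_c)^{1/4}$, and leave open whether this loss can be removed. Our concern is with quotas that bind. These rule out methods that observe whole columns, such as that of Krishnamurthy and Singh (2013).

We borrow several ideas. Containers for independent sets are due to Kleitman and Winston (1982), and were developed by Balogh et al. (2015) and Saxton and Thomason (2015). Our version replaces neighborhoods by ellipsoids. It uses the determinant argument from linear bandits (Abbasi-Yadkori et al. 2011) and the fact that a random sample controls most leverage scores (Cohen et al. 2015). The outer loop follows the approach of Agarwal et al. (2014) to contextual bandits. The graph decomposition is that of Kannan et al. (2004). Theorem 3 uses graphs with many large induced matchings (Ruzsa and Szemerédi 1978), through a variant of the geometric construction of Alon et al. (2012). Goel et al. (2012) used such graphs for communication lower bounds on matching.

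### 1.3. Organization

Section 2 sets up the model. Section 3 states the main result and the algorithm, and Section 4 gives the steps of its analysis. Section 5 contains the lower bounds. Complete proofs are in the appendices.

## 2. Model and Problem

Write $[n]=\{1,\dots,n\}$ and $d=d_r+d_c$. Users are rows and items are columns. We also view them as vertices, and pairs as edges. For an edge set $E$, $\deg_E(v)$ is the degree of $v$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product and $|\cdot|$ is the entrywise absolute value.

### 2.1. Constraints and Sampling Matrices

A *market* consists of a set $G\subseteq[d_r]\times[d_c]$ of admissible pairs and integer quotas $0\le c_v^-\le c_v^+$ for each vertex, with $c_i^+\le1$ for every user $i$. An assignment $A\subseteq G$ is feasible if $c_v^-\le\deg_A(v)\le c_v^+$ for all $v$. We assume that one exists.

Let $\mathcal P$ be the set of nonnegative matrices supported on $G$ whose row and column sums satisfy the quotas. By total unimodularity, $\mathcal P$ is the convex hull of the indicator matrices of feasible assignments. We call its elements *sampling matrices*. To *play* $\mathbf P\in\mathcal P$ is to draw a feasible assignment that contains each pair $e$ with probability $\mathbf P_e$.

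### 2.2. Data Generating Model

In round $t$ the platform chooses a feasible $A_t$ and observes $\mathbf B^*_e+\xi_{t,e}$ for each $e\in A_t$. The noise terms are independent, centered and $1$-sub-Gaussian, with a law that may depend on $e$. Pairs may be assigned repeatedly.

**Assumption 1.** The matrix $\mathbf B^*$ has entries in $[-1,1]$ and rank at most $r$, where $1\le r\le d$.

### 2.3. Our Problem

For a matrix $\mathbf B$, define
$$\mathrm{Reg}_{\mathbf B}(\mathbf P)=\max_{\mathbf P'\in\mathcal P}\langle \mathbf P'-\mathbf P,\mathbf B\rangle,$$
and write $\mathrm{Reg}=\mathrm{Reg}_{\mathbf B^*}$. The platform knows the market, $r$ and $T$. It aims to minimize $\mathbb E\sum_{t\le T}\mathrm{Reg}(A_t)$.

Throughout,
$$L=\lceil C_0\log(dT)\rceil,\qquad h=2rL,$$
where $C_0$ is a sufficiently large absolute constant. We write $a\lesssim b$ if $a\le L^Cb$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(dL)^Ce^{-L}$. In both conventions $C$ is an absolute constant independent of $C_0$, so this failure probability can be made at most $1/(dT)$.

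## 3. Cap-Recommend Algorithm

### 3.1. Main Result: Regret and Estimation Guarantees

**Theorem 1.** There is an absolute constant $C$ such that the following hold for every market, in the model of Section 2 and under Assumption 1.

(a) Algorithm 1 satisfies
$$\mathbb E\sum_{t\le T}\mathrm{Reg}(A_t)\le C\,r^{5/2}\sqrt{d_r\,d\,T}\,\log^C(2dT).$$

(b) There is an algorithm that plays at most $T$ feasible assignments and returns $\widehat{\mathbf B}$ such that, with probability at least $1-1/(dT)$,
$$\max_{A\text{ feasible}}\ \sum_{e\in A}|\widehat{\mathbf B}_e-\mathbf B^*_e|\le C\,r^{5/2}\sqrt{d_r\,d/T}\,\log^C(2dT).$$

The algorithm repeatedly refines its estimate on the sampling matrices that still appear nearly optimal. Put $\Lambda=256L^{C_2}r^5d_rd$, with $C_2$ from Proposition 2 below.

> **Algorithm 1 (Cap-Recommend).** Start with $\widetilde{\mathbf B}=0$ and $R=4d_r$. While $R\ge\sqrt{\Lambda/T}$, replace $\widetilde{\mathbf B}$ by Estimate$(\widetilde{\mathbf B},R,R/16)$ and halve $R$. Then play an assignment that is optimal for $\widetilde{\mathbf B}$. Stop after round $T$.

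Any subroutine that is about to exceed a budget stated in Section 4 stops and returns zero.

### 3.2. Sampling Matrix Construction

Fix $\widetilde{\mathbf B}$, and let $\alpha_v^\pm\ge0$ be optimal dual variables for the quotas in $\max_{\mathbf P\in\mathcal P}\langle\mathbf P,\widetilde{\mathbf B}\rangle$. The reduced costs $s_{ij}=\alpha_i^+-\alpha_i^-+\alpha_j^+-\alpha_j^--\widetilde{\mathbf B}_{ij}$ are nonnegative on $G$. Writing $\mathbf P(v)$ for the sum of $\mathbf P$ at $v$, strong duality gives
$$\mathrm{Reg}_{\widetilde{\mathbf B}}(\mathbf P)=\sum_e s_e\mathbf P_e+\sum_v\Big[\alpha_v^+\big(c_v^+-\mathbf P(v)\big)+\alpha_v^-\big(\mathbf P(v)-c_v^-\big)\Big].\tag{3.1}$$
Both sums are nonnegative on $\mathcal P$. The second depends only on the row and column sums.

Call an edge set $E$ *well connected* if it has the following two properties.

- Every non-isolated user has degree at least $|E|/(8d_r)$, and every non-isolated item has degree at least $|E|/(8d_c)$.
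- For each component $H$ and vertex set $S\subseteq H$, at least $L^{-1}\min\{\mathrm{vol}(S),\mathrm{vol}(H\setminus S)\}$ edges leave $S$. Here $\mathrm{vol}$ is the sum of degrees.

> **Algorithm 2 (Estimate$(\widetilde{\mathbf B},R,\varepsilon)$).** Let $\Pi=\{\mathbf P\in\mathcal P:\mathrm{Reg}_{\widetilde{\mathbf B}}(\mathbf P)\le R\}$ and $k_*=\lceil\log_2(2d_r/\varepsilon)\rceil$. For $k=1,\dots,k_*$, set
> $$g_k=2^{-k},\quad \mu=\mu_k=\frac{\varepsilon}{16L^5g_k},\quad \mathbf B^k=0,\quad U=\{e\in G:s_e\le R/\mu\},$$
> and repeat the following until $U$ is empty.
>
> 1. Put $q=\mu/|U|$. Let $\bar{\mathbf P}$ maximize $\sum_{e\in U}\log(\mathbf P_e+q)$ over $\Pi$, and let $U_0=\{e\in U:\bar{\mathbf P}_e<q\}$.
> 2. If $|U_0|\ge|U|/2$, delete $U_0$ from $U$.
> 3. Otherwise choose a well-connected $E\subseteq U\setminus U_0$ with $|E|\ge|U|/4$. Run Resolve$(E,\mu,\tau)$ with $\tau=g_k/(9h)$. Copy its estimates on the resolved edges into $\mathbf B^k$, and delete those edges from $U$.
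>
> Finally start from $\widehat{\mathbf B}=0$. For $k=1,\dots,k_*$, move each entry of $\widehat{\mathbf B}$ as close as possible to the same entry of $\mathbf B^k$, by a step of at most $3g_k$. Return $\widehat{\mathbf B}$.

Resolve asks for batches of entries to precision $\tau$. Step 3 of Section 4 explains how feasible assignments supply them.

### 3.3. Locating the Large Errors

For now, suppose each $e\in E$ has a fixed answer $y_e$ with $|y_e-\mathbf B^*_e|\le\tau$, where $e^{-L/10}\le\tau\le1$.

Let $\Gamma$ be the set of multiples of $1/\lceil 2r/\tau\rceil$ in $[-1,1]$, so $|\Gamma|\le e^{L/2}$. A *grid matrix* has entries $\langle u_i,v_j\rangle$ with $u_i,v_j\in\Gamma^r$. Take a basis of maximum volume among the columns of $\mathbf B^*$. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. Rounding the resulting factors gives a grid matrix $\mathbf B^\circ$ with
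$$|y_e-\mathbf B^\circ_e|\le2\tau\quad\text{for all }e\in E.\tag{3.2}$$

Set
$$\delta=\frac{|E|}{d_rd_c},\quad M=\Big\lceil\frac{1024h^2L}{\delta}\Big\rceil,\quad p=\frac{288rLM}{\mu},\quad p_1=\frac{L^2M}{\mu},\quad p_0=\frac{64rLd}{d_c}\,p_1.$$
A *$p$-sample* contains each edge of $E$ independently with probability $p$, and all its edges are queried. For an edge set $Y$, let $Y(v)$ count the edges of $Y$ that have an endpoint adjacent to $v$ in $E$. The family $\mathcal K$ of containers is supplied by Lemma 1.

> **Algorithm 3 (Resolve$(E,\mu,\tau)$).** If $p_0\ge1$, query every edge and return the answers, with all edges resolved. Otherwise proceed as follows.
>
> 1. **Split.** Divide the edges at each user $i$ among $\lceil\deg_E(i)/D_r\rceil$ copies of degree at most $D_r=\lceil|E|/d_r\rceil$. Do the same for items, with $D_c=\lceil|E|/d_c\rceil$. From here on, rows and columns are these copies. There are at most $2d_r$ rows and $2d_c$ columns.
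> 2. **Fit.** Draw a $p_0$-sample and choose a grid matrix $\mathbf B'$ within $2\tau$ of all its answers. Call $e$ a *misfit* if $|y_e-\mathbf B'_e|>2\tau$, and a *spike* if $|y_e-\mathbf B'_e|>(8h+2)\tau$.
> 3. **Screen.** Draw a $p_1$-sample. *Defer* all edges of each column that contains a sampled misfit.
> 4. **Filter.** Let $X$ always denote the set of spikes that are not deferred and whose rows pass all tests defined so far. Repeat the following *level*.
>    - (a) Let $Y$ be the intersection of $X$ with a new $p$-sample. If $|Y|\le3p\mu$, go to Step 5.
>    - (b) Defer a container $K\in\mathcal K$ that minimizes $|Y\setminus K|$. Call $v$ *crowded* if $Y(v)>64L\delta|Y|$, and defer all edges at crowded vertices.
>    - (c) Let $Y'$ be the intersection of the updated $X$ with a new $p$-sample. Each row $i$ selects each $(i',j')\in Y'$ independently with probability $f=96LM/|Y|$. Row $i$ *fails this level's test* if $(i,j')$ is an edge and a misfit for some selected $(i',j')$.
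> 5. Return $\mathbf B'$. The edges not deferred are *resolved*.

The tests are defined for all rows but evaluated only when needed. To decide whether a sampled, undeferred spike is in $X$, we evaluate its row's tests in order and stop at the first failure. This matters because testing every row could overload the columns of $Y'$.

## 4. Key Steps of the Analysis

**Step 1 (A deterministic container lemma).** The lemma concerns large entries whose rows are small on most of the other affected columns. It places no condition on the graph or on the singular vectors.

**Lemma 1.** Let $E$ be a bipartite graph with at most $2d_r$ rows and $2d_c$ columns, let $M\ge1$ be an integer, and let $\tau,\Gamma$ be as in Section 3.3. There is a family $\mathcal K$ of subsets of $E$ with
$$\log|\mathcal K|\le2rLM,\qquad |K|\le128h^2d_rd_c/M\quad\text{for all }K\in\mathcal K,$$
that has the following property. Let $\Delta_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\Gamma^{2r}$. Let $X''\subseteq X'\subseteq E$, and let $N>0$ satisfy $N\ge|X'|$. Suppose every $(i,j)\in X''$ satisfies $|\Delta_{ij}|>8h\tau$ and
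$$\#\{(i',j')\in X':(i,j')\in E,\ |\Delta_{ij'}|>4\tau\}\le\frac N{32M}.\tag{4.1}$$
Then $|X''\setminus K|\le N/16$ for some $K\in\mathcal K$.

**Step 2 (A probabilistic bound).** Rows that pass a test satisfy (4.1), so the number of remaining spikes halves every two levels. Screening ensures that few rows fail.

**Proposition 1.** Let $E$ be nonempty and well connected, let $0<\mu\le d_r$, and let the answers be as in Section 3.3. There is an absolute constant $C_1$ such that w.h.p. Resolve has these properties.

(a) It uses $O(L^2)$ batches of queries. Each batch $F$ satisfies $\deg_F(v)\le\omega\deg_E(v)$ at every original vertex, where $\omega=L^{C_1}r^3d_rd/(\mu|E|)$.

(b) It resolves at least half of $E$.

(c) Outside a set of at most $L^2\mu$ users, every resolved edge has error at most $9h\tau$.

**Step 3 (From queries to assignments).** We add a batch to $\bar{\mathbf P}$ and restore all row and column sums by a flow in $E$.

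**Lemma 2.** (a) Every edge set has a well-connected subset containing at least half of its edges.

(b) In Step 3 of Algorithm 2, let $F\subseteq E$ satisfy $\deg_F\le\omega\deg_E$. Some $\mathbf P^F\in\mathcal P$ satisfies $\mathbf P^F_e\ge q/(L\omega)$ for all $e\in F$ and $\mathrm{Reg}_{\widetilde{\mathbf B}}(\mathbf P^F)\le3R$.

Put $n_0=\lceil2L/\tau^2\rceil$. We answer a batch $F$ by playing $\mathbf P^F$ for $\lceil(2n_0+8L)L\omega/q\rceil$ rounds. The answer $y_e$ is the mean of the first $n_0$ ratings of $e$ in these rounds. It is reused if the same call to Resolve asks for $e$ again.

**Proposition 2.** There is an absolute constant $C_2$ such that, for any $\widetilde{\mathbf B}$, $R>0$ and $1/T\le\varepsilon\le d_r$, the following hold w.h.p. Estimate uses at most $L^{C_2}r^5d_rd/\varepsilon^2$ rounds. It plays only sampling matrices with $\mathrm{Reg}_{\widetilde{\mathbf B}}\le3R$. Its output satisfies
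$$\langle\mathbf P,|\widehat{\mathbf B}-\mathbf B^*|\rangle\le\varepsilon\quad\text{for all }\mathbf P\in\Pi.$$

**Step 4 (The regret bound).** By induction, estimated and true regret agree up to a constant factor and an additive $O(R)$. A phase of Algorithm 1 therefore costs $O(R)$ per round for at most $\Lambda/R^2$ rounds. Summing over the phases gives Theorem 1.

## 5. Lower Bounds

A standard bandit argument shows that Theorem 1(a) has the right worst-case dependence on $d_r$, $d_c$ and $T$.

**Theorem 2.** Let $d_c\ge2$ and $T\ge\max\{1,d_c/d_r\}$. There is a market in which, with standard Gaussian noise, every algorithm has expected regret at least $\sqrt{d_rdT}/14$ for some rank-one $\mathbf B^*$ with entries in $[-1,1]$.

Call a design *fixed* if $A_1,\dots,A_T$ are drawn without regard to the ratings. They may depend on the market and on each other.

**Theorem 3.** For every $\gamma\in(0,1)$ and infinitely many $n$, there is a market with $d_r=d_c=n$, $c_v^-=0$ and $c_v^+=1$ that has the following property. For every fixed design with $T\le n^{1-\gamma}$ and every rule for choosing a feasible $\widehat A$ from its data, some rank-one matrix with entries in $\{-1,0,1\}$ gives
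$$\mathbb E\,\mathrm{Reg}(\widehat A)\ge n^{1-\gamma},$$
even without noise.

On the same market, Theorem 1(b) with $T=\lfloor n^{1-\gamma}\rfloor$ produces an assignment that loses only $\tilde O(n^{(1+\gamma)/2})$. The construction also shows that Theorem 1 cannot be extended from quotas to arbitrary families of assignments (Appendix E).

## 6. Conclusions

At every fixed rank, eligibility constraints and quotas leave the worst-case regret at $\tilde\Theta(\sqrt{d_rdT})$. Attaining this rate involves searching adaptively for errors that are too rare to affect average prediction error.

Two questions remain. The fitting and container steps use exhaustive search, and we do not know whether polynomial time suffices. The optimal dependence on $r$ under quotas is also open.

## Appendix A. Proof of Lemma 1

**A greedy scan.** Let $\lambda=8\tau^2/r$, so that $\lambda\|u\|^2\le(4\tau)^2$ for all $u\in\Gamma^{2r}$. To *scan* a sequence of vectors in $\Gamma^{2r}$, start with $\Sigma=\lambda I$. Whenever the next vector $z$ has $z^\top\Sigma^{-1}z>1$, *keep* it and add $zz^\top$ to $\Sigma$. At the end, every vector $z$ of the sequence satisfies $zz^\top\preceq\Sigma$.

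Fewer than $h$ vectors are kept. Indeed, each kept vector at least doubles the determinant and adds at most $2r$ to the trace. After $h=2rL$ of them, the AM-GM inequality would give $2^h\le(1+h/\lambda)^{2r}$. Since $r$ and $1/\tau$ are at most $e^{L/10}$, this implies $2^L\le1+Le^{0.4L}$, which is false for large $L$.

**The family.** A *fingerprint* is a sequence of fewer than $M$ pairs $(j_a,z_a)$, where $j_a$ is a column and $z_a\in\Gamma^{2r}$. There are at most $(2d_c|\Gamma|^{2r}+1)^M\le e^{2rLM}$ fingerprints. Each defines a container in three steps.

1. For each row $i$, scan the vectors $z_a$ with $(i,j_a)\in E$, obtaining $\Sigma_i$. Say that $z$ is *new to $i$* if $z^\top\Sigma_i^{-1}z>1$.
2. For each column $j$, let $V_j$ consist of the vectors in $\Gamma^{2r}$ that are new to at most $b=64hd_r/M$ neighbors of $j$. Scan $V_j$ in a fixed order, obtaining $\Phi_j$.
3. Put $(i,j)\in E$ in $K$ if some vector kept in the scan of $V_j$ is new to $i$.

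Each column contributes at most $hb$ edges, so $|K|\le2d_chb=128h^2d_rd_c/M$.

**A random fingerprint.** Make $M$ independent draws. Each returns any given edge of $X'$ with probability $1/N$, and otherwise returns nothing. For a drawn edge in column $j$, record $(j,v_j)$. Choose $k$ uniformly from $\{0,\dots,M-1\}$, and use the fingerprint recorded by the first $k$ draws.

For a fixed row $i$, there are fewer than $h$ values of $k$ for which draw $k+1$ gives a neighbor $j$ with $v_j$ new to $i$. This is because each such vector is kept by the scan. The expected number of neighbors to which draw $k+1$ is new is thus at most $2d_rh/M=b/32$. By Markov's inequality, that draw gives a column with $v_j\notin V_j$ with probability at most $1/32$. It is independent of the fingerprint, so
$$\mathbb E\,\#\{(i,j)\in X':v_j\notin V_j\}\le N/32.\tag{A.1}$$

Call row $i$ *quiet* if $|\Delta_{ij_a}|\le4\tau$ for all its neighbors $j_a$ in the fingerprint. By (4.1) and a union bound, the row of any given edge of $X''$ fails to be quiet with probability at most $1/32$.

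Now suppose that $(i,j)\in E\setminus K$, that $i$ is quiet, and that $v_j\in V_j$. Then $u_i^\top\Sigma_iu_i\le h(4\tau)^2$. No vector kept for $j$ is new to $i$, and $\Sigma_i\succeq\lambda I$, so
$$v_j^\top\Sigma_i^{-1}v_j\le\operatorname{tr}(\Sigma_i^{-1}\Phi_j)\le2r+h\le2h.$$
Cauchy–Schwarz gives $|\Delta_{ij}|\le4\sqrt2\,h\tau$, and hence $(i,j)\notin X''$.

Every edge of $X''\setminus K$ is therefore counted in (A.1) or lies in a row that is not quiet. Thus $\mathbb E|X''\setminus K|\le N/16$, and some fingerprint attains this bound. ∎

## Appendix B. Proof of Proposition 1

We use the following form of Chernoff's inequality. If $Z$ is a sum of independent Bernoulli variables, each of the bounds
$$Z\le2\,\mathbb EZ+8x,\qquad \mathbb EZ\le2Z+8x\tag{B.1}$$
fails with probability at most $e^{-x}$. We take $x=L$ unless stated otherwise. Draw the samples for $L$ levels in advance. The set $X$ at any stage depends only on earlier samples and selections, so it is independent of all later samples.

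The definitions give
$$\frac{r^3d_rd}{\mu|E|}\le p_0\lesssim\frac{r^3d_rd}{\mu|E|},\qquad M\delta\lesssim r^2,\qquad p,p_1\le p_0.\tag{B.2}$$
If $p_0\ge1$, then $\omega\ge1$ for a suitable $C_1$, and all claims are immediate.

Assume $p_0=64rL^3Md/(d_c\mu)<1$. Since $\mu\le d_r$, we have $\mu\ge L$, $d_c\ge128L$ and $|E|\ge d$. In particular $D_r\le2|E|/d_r$ and $D_c\le2|E|/d_c$. Copies inherit their factors from $\mathbf B^\circ$, so (3.2) still holds after splitting and a fit $\mathbf B'$ exists.

**Fitting and screening.** There are at most $|\Gamma|^{2rd}\le e^{rdL}$ grid matrices. One with more than $2rdL/p_0$ misfits fits the $p_0$-sample with probability at most $e^{-2rdL}$. So w.h.p. $\mathbf B'$ has at most $2rdL/p_0$ misfits.

By (B.1), the $p_1$-sample contains at most $d_c/16+8L\le d_c/8$ misfits. Screening therefore defers at most $|E|/4$ edges. A column with more than $L/p_1$ misfits survives screening with probability at most $e^{-L}$. Hence w.h.p.
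$$\text{every surviving column has at most }\mu/(LM)\text{ misfits.}\tag{B.3}$$

**One level.** Let $X$, $X'$ and $X''$ be the remaining spikes at the start of a level, after (b), and after (c). Put $N=|X|$, and note that $8L\le p\mu$. If the level stops at (a), then (B.1) gives $N\le7\mu$. Otherwise $f<1$, and (B.1) gives
$$N\ge\mu,\qquad |Y|/3\le pN\le3|Y|,\qquad |Y'|\le7|Y|.\tag{B.4}$$

Condition on everything before (c). A given row $i$ selects each edge of $X'$ independently with probability $pf\ge32LM/N$. If $(i,j')$ is a misfit for more than $N/(32M)$ edges $(i',j')\in X'$, the row passes with probability at most $e^{-L}$.

Set $\Delta=\mathbf B^\circ-\mathbf B'$, which has factors in $\Gamma^{2r}$. By (3.2), every edge with $|\Delta_e|>4\tau$ is a misfit, and every spike has $|\Delta_e|>8h\tau$. So w.h.p. Lemma 1 applies, and $|X''\setminus K|\le N/16$ for some $K\in\mathcal K$.

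Suppose the next level does not stop, and let $\widehat K$ be the container it chooses. Apply (B.1) to the sampled part of $X''\setminus K_1$ for every $K_1\in\mathcal K$, with $x=3rLM\ge\log|\mathcal K|+L$. Since $\widehat K$ minimizes the sampled count,
$$|X''\setminus\widehat K|\le4|X''\setminus K|+\frac{24x}{p}\le\frac N4+\frac\mu4\le\frac N2.$$
The number of remaining spikes thus halves every two levels. The filter stops within $4\log_2d+3\le L$ levels.

**Proof of (b).** Each container has at most $|E|/(8L)$ edges, by the choice of $M$. The sum of $Y(i)$ over rows is at most $D_c|Y|$, so at most $D_c/(64L\delta)$ rows are crowded. Likewise, at most $D_r/(64L\delta)$ columns are crowded. Together they meet at most
$$\frac{2D_rD_c}{64L\delta}\le\frac{|E|}{8L}$$
edges. All levels together defer at most $|E|/4$ edges. Adding those deferred by screening proves (b).

**Proof of (c).** Every edge of $Y'$ lies in a column that survived screening. By (B.3) and (B.4), the number of selections at one level that reveal a misfit has conditional mean at most $f|Y'|\mu/(LM)\le672\mu$. By (B.1), $O(\mu)$ rows fail at that level, counting also the rows whose tests are never evaluated.

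At termination, every resolved spike lies in a failed row or in the final set $X$, which has at most $7\mu$ edges. These spikes involve $O(L\mu)\le L^2\mu$ users. Every other resolved edge has error at most $(8h+3)\tau\le9h\tau$.

**Proof of (a).** There are at most $2L+2$ samples. Each takes one batch, followed by at most $L$ batches of tests. By (B.1), a sample queries a row at most $2p_0D_r+8L$ times and a column at most $2p_0D_c+8L$ times.

Next fix a level. Its test is evaluated for row $i$ only if a later sample contains an edge of $X'$ in that row. The columns it queries contain edges of $Y'\subseteq X'$. So no vertex involved is crowded at this level.

For an uncrowded $v$, (B.1) gives $pX(v)\le128L\delta|Y|+8L$. Applying (B.1) again, every sample $\Omega$ drawn after $Y$ satisfies
$$(X\cap\Omega)(v)\le W:=256L\delta|Y|+24L.$$
By (B.2), $fW\lesssim r^2$. Condition on all samples and on the selections at earlier levels. The selections at this level remain independent.

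- An uncrowded row $i$ has $Y'(i)\le W$ possible selections that lead to a query. W.h.p. it makes $\lesssim r^2$ of them.
- An uncrowded column occurs in at most $2p\mu/(LM)+8L\lesssim r$ edges of $Y'$, by (B.3) and (B.1). At most $2LW$ of its neighbors have an edge of $X'$ in a later sample. W.h.p. these neighbors select its edges $\lesssim r^3$ times in total.

Since $\mu\le d_r$, (B.2) gives $p_0D_r\ge r^3$ and $p_0D_c\ge r^3$. Each row is therefore queried $\lesssim p_0D_r$ times in all, and each column $\lesssim p_0D_c$ times.

Summing over copies, an original user $i$ is queried $\lesssim p_0(\deg_E(i)+D_r)$ times. The minimum-degree condition gives $D_r\le16\deg_E(i)$ for every non-isolated user. The same argument applies to items. Now (B.2) proves (a). ∎

## Appendix C. Proofs of Lemma 2 and Proposition 2

**Proof of Lemma 2(a).** Start from an edge set $E_1$ and apply two operations for as long as possible.

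The first deletes all edges at a user of positive degree below $|E_1|/(8d_r)$, or at an item of positive degree below $|E_1|/(8d_c)$. It removes at most $|E_1|/4$ edges in total.

The second deletes a cut that violates the volume condition. Charge $1/L$ to each edge end on the side of smaller volume, which pays for the deleted edges. Whenever an end is charged, the volume of its component at least halves. Each of the $2|E_1|$ ends is therefore charged at most $\log_2(2d^2)\le L/8$ times. This operation also removes at most $|E_1|/4$ edges.

When neither operation applies, the remaining set is well connected. ∎

**Proof of Lemma 2(b).** Let $\mathbf X$ equal $q/(L\omega)$ on $F$ and zero elsewhere. Then $\mathbf X(v)\le q\deg_E(v)/L$. Give each user $i$ supply $\mathbf X(i)$ and each item $j$ demand $\mathbf X(j)$. Give each edge of $E$ capacity $q$ in either direction.

Supply equals demand in every component $H$. The net supply of $S\subseteq H$ therefore has absolute value at most
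$$\frac qL\min\{\mathrm{vol}(S),\mathrm{vol}(H\setminus S)\},$$
which is at most the capacity of the cut. By the max-flow min-cut theorem, there is a signed matrix $\mathbf Z$ supported on $E$ with $|\mathbf Z_e|\le q$ and the same row and column sums as $\mathbf X$.

Set $\mathbf P^F=\bar{\mathbf P}+\mathbf X-\mathbf Z$. Since $\bar{\mathbf P}\ge q$ on $E$, we have $\mathbf X\le\mathbf P^F\le2\bar{\mathbf P}+\mathbf X$. Also $\mathbf P^F$ has the same row and column sums as $\bar{\mathbf P}$, so it belongs to $\mathcal P$.

The total mass of $\mathbf X$ is at most $q|E|\le\mu$, and $s_e\le R/\mu$ on $E$. By (3.1),
$$\mathrm{Reg}_{\widetilde{\mathbf B}}(\mathbf P^F)\le2\,\mathrm{Reg}_{\widetilde{\mathbf B}}(\bar{\mathbf P})+R\le3R.\qquad∎$$

**Proof of Proposition 2.** We have $k_*\le L$ and $g_k\ge\varepsilon/(4d_r)$. Thus $\mu_k\le d_r$ and, for large $C_0$, $e^{-L/10}\le\tau\le1$.

For each call to Resolve, generate in advance the $n_0$ ratings that would form each answer. The answers are then fixed independently of the randomness of Resolve. W.h.p. all of them are within $\tau$ of their means. By Lemma 2(b) and (B.1), w.h.p. every requested edge is played at least $n_0$ times in its batch. Proposition 1 therefore applies.

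*Rounds.* Each iteration deletes at least $|U|/8$ edges, so there are at most $L$ iterations for each $k$. Since $|U|\le4|E|$, the number of rounds in one batch is
$$\lesssim\frac{n_0\,\omega}{q}\lesssim\frac{r^2}{g_k^2}\cdot\frac{r^3d_rd}{\mu_k^2}\lesssim\frac{r^5d_rd}{\varepsilon^2}.$$
There are $O(L^4)$ batches in all, which proves the bound on rounds. Lemma 2(b) gives the bound $3R$.

*Error at one scale.* Fix $k$ and let $\mathbf P\in\Pi$ be arbitrary. By (3.1), the edges initially left out of $U$ have $\mathbf P$-mass at most $\mu_k$. First-order optimality of $\bar{\mathbf P}$ gives
$$\sum_{e\in U}\frac{\mathbf P_e}{\bar{\mathbf P}_e+q}\le\sum_{e\in U}\frac{\bar{\mathbf P}_e}{\bar{\mathbf P}_e+q}\le|U|.$$
So each set $U_0$ has mass at most $2q|U|=2\mu_k$. Every user has mass at most one, so the exceptional users of a call to Resolve have mass at most $L^2\mu_k$. Summing over iterations, the set
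$$S_k=\{e\in G:|\mathbf B^k_e-\mathbf B^*_e|>g_k\}$$
has mass at most $L^4\mu_k$.

*Combining the scales.* Put $\mathbf B^0=0$ and $g_0=1$. Two consecutive accurate estimates differ by at most $g_{k-1}+g_k=3g_k$. Hence, if $e\notin S_1\cup\dots\cup S_k$, then $\widehat{\mathbf B}_e=\mathbf B^k_e$ after $k$ moves.

If $k$ is the first index with $e\in S_k$, the final error at $e$ is at most $g_{k-1}+3\sum_{k'\ge k}g_{k'}\le8g_k$. If there is no such index, it is at most $g_{k_*}$. Therefore
$$\langle\mathbf P,|\widehat{\mathbf B}-\mathbf B^*|\rangle\le d_rg_{k_*}+\sum_{k\le k_*}8g_kL^4\mu_k\le\frac\varepsilon2+\frac\varepsilon2.\qquad∎$$

## Appendix D. Proof of Theorem 1

For (b), let $\varepsilon=\sqrt{L^{C_2}r^5d_rd/T}$. If $\varepsilon>d_r$, return zero. Otherwise run Estimate$(0,1,\varepsilon)$, for which $\Pi=\mathcal P$, and apply Proposition 2.

For (a), there are at most $L$ phases, and each has $1/T\le R/16\le d_r$. Work on the event that Proposition 2 holds in all of them. We claim that every pair $(\widetilde{\mathbf B},R)$ reached by Algorithm 1 satisfies
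$$|\mathrm{Reg}_{\widetilde{\mathbf B}}(\mathbf P)-\mathrm{Reg}(\mathbf P)|\le\tfrac12\mathrm{Reg}(\mathbf P)+R/4\quad\text{for all }\mathbf P\in\mathcal P.\tag{D.1}$$
This holds initially because $\mathrm{Reg}\le2d_r$.

Assume (D.1), put $\varepsilon=R/16$, and let $\widehat{\mathbf B}$ be the output of the phase. By (D.1), $\Pi$ contains every $\mathbf P$ with $\mathrm{Reg}(\mathbf P)\le R/2$. Any other $\mathbf P$ can be mixed with an optimal assignment, giving $\mathbf P$ weight $R/(2\,\mathrm{Reg}(\mathbf P))$, to obtain an element of $\Pi$. In both cases Proposition 2 yields
$$\langle\mathbf P,|\widehat{\mathbf B}-\mathbf B^*|\rangle\le\varepsilon+\mathrm{Reg}(\mathbf P)/8.$$
It follows that the optimal values for $\widehat{\mathbf B}$ and $\mathbf B^*$ differ by at most $\varepsilon$. Hence
$$|\mathrm{Reg}_{\widehat{\mathbf B}}(\mathbf P)-\mathrm{Reg}(\mathbf P)|\le2\varepsilon+\mathrm{Reg}(\mathbf P)/8,$$
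which implies (D.1) for $(\widehat{\mathbf B},R/2)$.

A phase lasts at most $\Lambda/R^2$ rounds. Every matrix it plays has estimated regret at most $3R$, and so true regret at most $7R$ by (D.1). Put $R_*=\sqrt{\Lambda/T}$. The assignment played after the last phase has regret at most $R_*$, again by (D.1). The regrets of all the matrices played therefore sum to at most
$$\sum_{\text{phases}}\frac{7\Lambda}{R}+TR_*\le\frac{14\Lambda}{R_*}+TR_*=15\sqrt{\Lambda T}.$$

Since $\mathrm{Reg}$ is affine, the assignments drawn have the same expected regret as the matrices played. The failure event contributes at most $2d_rT/(dT)\le2$. ∎

## Appendix E. Proofs of the Lower Bounds

**Proof of Theorem 2.** We use the argument of Auer et al. (2002). Consider $k\ge2$ Gaussian arms. One uniformly chosen arm has mean $\eta=\frac12\sqrt{k/T}$, and the others have mean zero. Let $n_j$ be the expected number of pulls of arm $j$ when all means are zero. By Pinsker's inequality, the good arm is pulled at most
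$$\frac1k\sum_j\Big(n_j+\frac{T\eta}2\sqrt{n_j}\Big)\le\frac Tk+\frac T4\le\frac{3T}4$$
times in expectation. The expected regret is thus at least $\sqrt{kT}/8$.

Give each user an independent copy of this problem, and require each user to receive one item.

- If $d_c\ge2d_r$, give each user $k=\lfloor d_c/d_r\rfloor$ private items of capacity one. Set $\mathbf B^*_{ij}=\eta$ whenever $j$ is some user's good item, and zero otherwise.
- If $d_c<2d_r$, let all users share $k=2$ items of capacity $d_r$. Shift the means to $\pm\eta/2$, and set all other columns to zero.

In both cases $\mathbf B^*$ has rank one, $\eta\le1$ and $kd_r\ge d/3$. For a given user, the other users' problems act only as internal randomization. The total expected regret is at least $d_r\sqrt{kT}/8\ge\sqrt{d_rdT}/14$. ∎

**Proof of Theorem 3.** Fix an integer $m>4/\gamma$, and let $Q$ be a large even integer. Users are pairs $(x,a)\in[Q]^m\times[3mQ^2]$. Items are pairs $(y,b)\in[2Q]^m\times[4mQ^2]$. A pair is admissible if $b-a=\|x-y\|^2$. Add isolated users so that both sides have size $n=4m2^mQ^{m+2}$.

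For $z\in[Q]^m$, let
$$I_z=\{(x,\,2\langle z,x\rangle+\|z\|^2):x\in[Q]^m\},\qquad J_z=\{(y,\,2\langle z,y\rangle):y\in z+[Q]^m\}.$$
On $I_z\times J_z$ we have $\|x-y\|^2-(b-a)=\|x+z-y\|^2$. So $G_z=G\cap(I_z\times J_z)$ is the matching $y=x+z$, which has $Q^m$ edges. The $Q^m$ matchings $G_z$ are edge-disjoint.

For large $Q$, the condition $T\le n^{1-\gamma}$ implies $Tn\le Q^{2m}/2$. A fixed design therefore observes, for some $z$, at most $Q^m/2$ edges of $G_z$ in expectation.

Let $\mathbf B^*=\sigma\mathbf 1_{J_z}^\top$, where $\sigma$ has independent uniform signs on $I_z$ and is zero elsewhere. The only admissible pairs with nonzero means are the edges of $G_z$, and their means are independent signs. The regret of $\widehat A$ is the number of positive edges it omits plus the number of negative edges it includes. Each unobserved edge contributes $1/2$ in expectation. So some choice of $\sigma$ gives expected regret at least $Q^m/4$, which exceeds $n^{1-\gamma}$ for large $Q$. ∎

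**Arbitrary families of assignments.** On the same graph, suppose that only the matchings $G_z$ may be played. Let $\mathbf B^*=\mathbf 1_{I_z}\mathbf 1_{J_z}^\top$ for a uniformly random $z$. Every other matching has mean zero on all its edges. In $T=Q^m/2$ rounds, any algorithm never plays $G_z$ with probability at least $1/2$. Its expected regret is at least $Q^{2m}/4$. For fixed $m>4$, this exceeds $n\sqrt T=O(Q^{3m/2+2})$ by a polynomial factor. The structure of the quota constraints is therefore essential to Theorem 1.
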